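# A polygon condition for regularity in fractional Herglotz problems with several independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Herglotz variational problems on a box, with fixed terminal time, zero boundary values and linear dependence on the action. The Lagrangian is a uniformly convex function, with standard quadratic growth, of the combined Caputo derivatives of a vector-valued trajectory. Each independent variable has its own constant order in $(0,1)$. We prove that the fractional derivatives of the minimizer are Hölder continuous in the interior, for all such Lagrangians and any number of components, if and only if no three or more of the reciprocals of the orders are the sides of a nondegenerate polygon. When such a polygon exists, we construct smooth problems with no $C^1$ minimizer and find the optimal blow-up exponent. Three examples illustrate the criterion.

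## 1. Introduction

In the fractional calculus of variations, the derivatives in the Lagrangian are nonlocal. When there are several independent variables, each one may carry a derivative of a different order. This freedom has no counterpart in classical first-order problems, and it turns out to decide whether minimizers are regular.

In the variational principle of Herglotz [7], the action is defined by a differential equation. The principle was extended to several independent variables in [6] and to fractional derivatives in [1]. Tavares, Almeida and Torres [18] obtained necessary optimality conditions for combined Caputo derivatives [8] of variable order. Their theorem for several variables [18, Theorem 4.1] allows a separate order for each variable. It assumes a $C^1$ extremizer with continuous fractional derivatives. We ask when this continuity follows from convexity of the Lagrangian.

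For ordinary derivatives, the answer depends on the dimension. Minimizers of smooth uniformly convex integrals of quadratic growth are smooth if they are scalar or if there are two independent variables [12]. For systems, singular minimizers were found by Nečas [13]. Šverák and Yan [17] gave non-Lipschitz examples in dimension three and unbounded ones in dimension five; see also [11] and, for Hessian-dependent integrals, [3]. Irregular solutions and partial regularity for nonlocal operators of a single order are studied in [2, 4].

Let $\omega_1\ge\dots\ge\omega_d$ be the reciprocals of the orders, and put
$$
\mu_*=\tfrac12\max_{1\le j\le d}\,(\omega_{j+1}+\dots+\omega_d-\omega_j)_+ . \tag{1}
$$
Thus $\mu_*>0$ exactly when three or more of the $\omega_j$ are the sides of a nondegenerate polygon. For the problem of Section 2.2, we prove the following.

* If $\mu_*=0$, the fractional derivatives of the minimizer are Hölder continuous in the interior. This case occurs in every dimension (Theorem 3.1).
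* If $\mu_*>0$, their means on interior boxes of scale $r$ grow at most like $r^{-\mu}$, for some $\mu<\mu_*$. Every rate $\mu\in(0,\mu_*)$ occurs for some smooth Lagrangian with sufficiently many components (Theorems 3.1 and 4.1).

To our knowledge, neither the criterion nor the exponent has appeared before. Our setting is narrower than that of [18] in several respects. The orders are constant, the left and right orders agree, the terminal time is fixed, and the boundary values are zero. The Lagrangian is linear in the action and does not depend on the undifferentiated trajectory. On the other hand, trajectories may be vector-valued. Theorem 3.1 includes the scalar case, while the examples are systems.

The closest antecedent of Theorem 3.1 is the work of Nečas and Šverák [14] on parabolic systems in two space variables, whose scaling $(2,1,1)$ is a degenerate triangle. Like them, we argue on slices and use the perturbation method of Meyers [10]. The examples follow the strategy of [17]: the gradient of a convex function is matched with that of a quadratic null Lagrangian. We build the null Lagrangian from high powers of a fractional analogue of the Beurling transform; see [5] for powers of the classical one.

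## 2. Preliminaries

### 2.1. The combined Caputo derivative

**Definition 2.1** (See [8]). Let $I=[a,b]$, $\alpha\in(0,1)$ and $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2\setminus\{0\}$. The combined Caputo derivative of $f\in C^1(I)$ is
$$
Df(t)=\frac{\gamma_1}{\Gamma(1-\alpha)}\int_a^t\frac{f'(t')\,dt'}{(t-t')^{\alpha}}-\frac{\gamma_2}{\Gamma(1-\alpha)}\int_t^b\frac{f'(t')\,dt'}{(t'-t)^{\alpha}} .
$$

We write $C_0^1$ for the $C^1$ functions that vanish on the boundary, and extend them by zero. On $C_0^1(I)$, the operator $D$ is the restriction to $I$ of the Fourier multiplier
$$
m(\xi)=\gamma_1(\mathrm i\xi)^\alpha+\gamma_2(-\mathrm i\xi)^\alpha ,
$$
which we also denote by $D$. Its adjoint $D^*$ has symbol $\overline m$. For $\xi>0$ we have $m(\xi)=\overline{m(-\xi)}=\zeta\xi^\alpha$, where $\operatorname{Re}\zeta=(\gamma_1+\gamma_2)\cos(\pi\alpha/2)>0$.

Put $\Delta_hf=f(\cdot+h)-f$. Let $S_\ell$ be convolution with $\varphi_\ell=\ell^{-1}\varphi(\cdot/\ell)$, where $\varphi\in C_c^\infty(-1,1)$ is a fixed probability density. For a cutoff $\chi\in C_c^\infty(a,b)$, put
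$$
Rf=D(\chi f)-\chi Df .
$$
In the next lemma, functions may take values in a Hilbert space.

**Lemma 2.2.** *Let $0<\varepsilon<\min(\alpha,1-\alpha)$, $1/p=1/2-\varepsilon$ and $0<\ell,|h|\le1$.*

*(a) In every mixed Lebesgue norm,*
$$
\|DS_\ell f\|+\|D^*S_\ell f\|\le C\ell^{-\alpha}\|f\|,
$$
*and $\|f-S_\ell f\|\le C\ell^\alpha\|Df\|$ for $f\in H^\alpha(\mathbb R)$.*

*(b) We have*
$$
\|Rf\|_p+\ell^{\alpha}\|S_\ell Rf\|_\infty+|h|^{\alpha+\varepsilon-1}\|\Delta_hRf\|_p\le C\|f\|_2 ,
$$
*and the same holds for $R^*$.*

*(c) For $f\in C_0^1(I)$, and hence for limits of such functions in the norm on the right,*
$$
\|\chi f\|_p+|h|^{\varepsilon-1}\|\Delta_hRf\|_p\le C\big(\|f\|_{L^2(I)}+\|Df\|_{L^2(I)}\big).
$$

*Proof.* (a) The functions $D\varphi$ and $D^*\varphi$ are integrable, so the first bound follows by scaling. The function $1/m$ is the Fourier transform of a function $G$ that is homogeneous of degree $\alpha-1$. We have $f-S_\ell f=(G-S_\ell G)*Df$. Since $G-S_1G=O(|t|^{\alpha-2})$ at infinity, $\|G-S_\ell G\|_1=C\ell^\alpha$.

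(b) On the Fourier side, the kernel of $R$ is a multiple of $(m(\xi)-m(\xi'))\hat\chi(\xi-\xi')$, and
$$
|m(\xi)-m(\xi')|\le C(1+|\xi-\xi'|)(1+|\xi'|)^{\alpha-1}.
$$
Hence $R$ and $R^*$ map $H^s$ to $H^{s+1-\alpha}$ for every $s$. The embedding $\dot H^\varepsilon\subset L^p$ gives
$$
\|f\|_p+|h|^{\varepsilon-s}\|\Delta_hf\|_p\le C\|f\|_{H^s},\qquad \varepsilon\le s\le1. \tag{2}
$$
Together with $\|\varphi_\ell\|_{H^{\alpha-1}}\le C\ell^{-\alpha}$, this proves (b).

(c) Since $D(\chi f)=\chi Df+Rf$, the right side controls $\|\chi f\|_{H^\alpha}$ for every cutoff. Take a cutoff $\tilde\chi$ equal to $1$ near the support of $\chi$. Then
$$
Rf=R(\tilde\chi f)-\chi D((1-\tilde\chi)f),
$$
and the last term is given by a smooth kernel. So $\|Rf\|_{H^1}$ is also controlled, and we apply (2). ∎

### 2.2. The Herglotz problem with several independent variables

Let $\Omega\subset\mathbb R^n$ be a closed box, $P=[a,b]\times\Omega$ and $d=n+1$. Each of the variables $t,s_1,\dots,s_n$ has its own order and weights, as in Definition 2.1. We rename the variables $y_1,\dots,y_d$ so that $\alpha_1\le\dots\le\alpha_d$. We write $I_l,D_l,m_l,\zeta_l$ for the objects attached to $y_l$, and put
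$$
\omega_l=1/\alpha_l,\qquad \bar\omega_j=\omega_j+\dots+\omega_d,\qquad \bar\omega_{d+1}=0 .
$$
The natural boxes are $B_r(y)=y+\prod_l[-r^{\omega_l},r^{\omega_l}]$.

For $x:P\to\mathbb R^N$, let $Dx=(D_1x,\dots,D_dx)$. The problem is to minimize $z(b)$, where
$$
\dot z(t)=\int_\Omega L(y,Dx(y))\,d^ns-\kappa(t)z(t),\qquad z(a)=z_a,\qquad x|_{\partial P}=0. \tag{3}
$$
Here $\kappa\in C^\infty[a,b]$. We assume that $L\in C^2(P\times\mathbb R^{Nd})$ and that, for some $\nu\in(0,1]$,
$$
\nu\,\mathrm{Id}\le \nabla_v^2L(y,v)\le\nu^{-1}\mathrm{Id},\qquad|\nabla_y\nabla_vL(y,v)|\le C(1+|v|). \tag{4}
$$
With $\lambda(t)=\exp\int_a^t\kappa$ and $\mathcal L=\lambda L$, we have
$$
\lambda(b)z(b)=z_a+\int_P\mathcal L(y,Dx)\,dy .
$$
After decreasing $\nu$, we may assume that $\mathcal L$ also satisfies (4).

Integration by parts against smooth interior test functions shows that $D$ is closable in $L^2(P)$. Let $\mathcal X$ be the completion of $C_0^1(P;\mathbb R^N)$ in the graph norm.

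**Proposition 2.3.** *Problem (3) has a unique minimizer $x\in\mathcal X$, characterized by*
$$
\int_P\nabla_v\mathcal L(y,Dx)\cdot D\psi\,dy=0\quad\text{for all }\psi\in C_0^1(P;\mathbb R^N). \tag{5}
$$
*If there is a minimizer among $C^1$ trajectories, it equals $x$.*

*Proof.* For $x\in C_0^1$, Plancherel's theorem and the boundedness of $I_1$ give
$$
\int_Px\cdot D_1x=c\int|\xi_1|^{\alpha_1}|\hat x|^2\ge c'\|x\|_2^2 .
$$
So $\|x\|_2\le C\|Dx\|_{L^2(P)}$, and the functional is continuous and uniformly convex on $\mathcal X$. This gives the first assertion. The second follows from the density of $C_0^1$. ∎

## 3. Regularity of minimizers

**Theorem 3.1.** *Assume (4), let $N\ge1$, and let $x\in\mathcal X$ be the minimizer of (3).*

*(i) If $\mu_*=0$, then $x$ and $Dx$ are locally Hölder continuous in the interior of $P$.*

*(ii) If $\mu_*>0$, there is $\mu\in(0,\mu_*)$ such that*
$$
\Big(\frac1{|B_r(y)|}\int_{B_r(y)}|Dx|^2\Big)^{1/2}\le Cr^{-\mu}
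$$
*for small $r$, locally uniformly for $y$ in the interior of $P$.*

We first prove an estimate of Meyers type. Let $J_+\neq\emptyset$ and $J_0$ be disjoint sets of indices. Put $P_0=\prod_{l\in J_0}I_l$ and $\mathcal H=L^2(P_0;\mathbb R^N)$, with $\mathcal H=\mathbb R^N$ if $J_0=\emptyset$. In the next lemma, $L^p$ means $L^p(\mathbb R^{J_+})$ with values in a power of $\mathcal H$. Let $\mathcal D$ be the closure in $L^2$ of $(D_l)_{l\in J_+\cup J_0}$, initially defined on $C_c^\infty(\mathbb R^{J_+})\otimes C_0^1(P_0;\mathbb R^N)$.

**Lemma 3.2.** *There is $p_0>2$ with the following property. Let $2\le p\le p_0$, and let $A$ be a measurable symmetric matrix field with $\nu\le A\le\nu^{-1}$. Suppose that $w\in\operatorname{dom}\mathcal D$, that $w,f,g\in L^2\cap L^p$, and that $\mathcal D^*(A\mathcal Dw+f)=g$. Then, for all $\tau\ge1$,*
$$
\|\mathcal Dw\|_p\le C\big(\|f\|_p+\tau\|w\|_p+\tau^{-1}\|g\|_p\big).
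$$
*The constants $p_0$ and $C$ depend only on $\nu$ and the orders.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\{(\mathcal Dw,\tau w):w\in\operatorname{dom}\mathcal D\}$. Let $B$ be the closure of $(D_l)_{l\in J_0}$ in $\mathcal H$. Then $\Pi$ is the Fourier multiplier with symbol $\beta\beta^*$, where $\beta$ is the isometry
$$
\beta(\xi)=\big((m_l)_{l\in J_+},B,\tau\big)\,\Xi^{1/2},\qquad \Xi=\Big(\tau^2+\sum_{l\in J_+}|m_l|^2+B^*B\Big)^{-1}.
$$
We have $\xi_l\partial_lm_l=\alpha_lm_l$ and $\xi_l\partial_l\Xi^{1/2}=-\alpha_l|m_l|^2\Xi^{3/2}$, while $\||m_l|^2\Xi\|\le1$. Hence the operators $\xi^e\partial^e(\beta\beta^*)$, $e\in\{0,1\}^{J_+}$, are bounded off the coordinate hyperplanes, uniformly in $\xi$, $\tau$ and $B$.

By the Marcinkiewicz theorem for Hilbert-space-valued functions [16], a symbol with this property defines a bounded operator on $L^4$. Since $\Pi$ has norm $1$ on $L^2$, interpolation gives $p_0>2$ such that $(1-\nu^2)\|\Pi\|_{p\to p}\le1-\nu^2/2$ for $2\le p\le p_0$.

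The equation says that $\Pi(A\mathcal Dw+f,-g/\tau)=0$. Therefore
$$
(\mathcal Dw,\tau w)=\Pi\big((\mathrm{Id}-\nu A)\mathcal Dw-\nu f,\ \tau w+\nu g/\tau\big).
$$
The first component is a fixed-point equation for $\mathcal Dw$. Since $|\mathrm{Id}-\nu A|\le1-\nu^2$, it is contractive in both $L^2$ and $L^p$. Its Neumann series gives the estimate. ∎

*Proof of Theorem 3.1.* Fix $p\in(2,p_0]$ such that $\varepsilon=1/2-1/p$ is smaller than every $\alpha_l$ and $1-\alpha_l$. Put
$$
\mu=\mu_*-\varepsilon,\qquad\delta_j=\bar\omega_j/p-\mu\qquad(1\le j\le d+1).
$$
If $\mu_*>0$, choose $p$ so that, in addition, $\mu>0$, $\delta_1>0$ and no $\delta_j$ vanishes. For $j\le d$ we have
$$
\delta_{j+1}=\delta_j-\omega_j/p,\qquad\delta_j\le(1-\varepsilon)\omega_j. \tag{6}
$$
Indeed, $\delta_j=\bar\omega_j/2-\mu_*-\varepsilon(\bar\omega_j-1)$. For $j<d$, use (1) and $\bar\omega_j-1\ge\omega_j$. For $j=d$, use $\varepsilon<\omega_d/2$.

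Let $V=Dx$, $W=\nabla_v\mathcal L(y,V)$ and $U=(x,V,W)$, extended by zero. Choose cutoffs $\chi_l$ supported in the interior of $I_l$, with commutators $R_l$. For $J\subset\{1,\dots,d\}$, put $\chi_J=\prod_{l\in J}\chi_l(y_l)$ and $U^J=\chi_JU$. We regard $U^J$ as a function on $\mathbb R^J\times\prod_{l\notin J}I_l$. Then
$$
D_lx^J=V_l^J+R_lx^{J\setminus l},\qquad\sum_{l=1}^dD_l^*W_l^J=-\sum_{l\in J}R_l^*W_l^{J\setminus l}, \tag{7}
$$
where the commutator term is omitted for $l\notin J$. The second identity is (5), tested with $\chi_J\psi$.

Given $j$, put
$$
J_-=\{l\in J:l<j\},\qquad J_+=\{l\in J:l\ge j\},\qquad J_0=\{1,\dots,d\}\setminus J .
$$
Let $\|\cdot\|_{J,j}$ be the norm of $L^\infty(\mathbb R^{J_-};L^p(\mathbb R^{J_+};L^2(P_0)))$. We claim that, whenever $\delta_j>0$, and for all choices of cutoffs,
$$
\|U^J\|_{J,j}<\infty,\qquad\|\Delta_h^iU^J\|_{J,j}\le C|h|^{\delta_j/\omega_i}\quad(i\in J,\ i\le j). \tag{8}
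$$
Here $\Delta_h^i$ acts on $y_i$. The claim is trivial for $J=\emptyset$. We assume it for all proper subsets of $J$ and argue by induction on $j$.

*Step 1: finiteness for $j=1$.* Write $W=AV+\nabla_v\mathcal L(y,0)$, where $A$ is an average of Hessians of $\mathcal L$, extended by the identity outside $P$. By Lemma 2.2(b), (c) and the induction hypothesis, $x^J$ and all commutator terms in (7) have finite norm $\|\cdot\|_{J,1}$. Lemma 3.2, with $w=x^J$ and $\tau=1$, gives $\|U^J\|_{J,1}<\infty$.

*Step 2: from $j$ to $j+1$, for $i\le j$.* Suppose that (8) holds for $j$ and that $\delta_{j+1}>0$. If $j\notin J$, the norm is unchanged and the exponents decrease. If $j\in J$, we use the elementary inequalities
$$
\|S_\ell f\|_\infty\le C\ell^{-1/p}\|f\|_p,\qquad\|S_{\ell/2}f-S_\ell f\|_\infty\le C\ell^{-1-1/p}\int_{|h|\le2\ell}\|\Delta_hf\|_p\,dh \tag{9}
$$
for Banach-space-valued functions of $y_j$. Take $f=\Delta_h^iU^J$, with $|h|=r^{\omega_i}$ and $\ell=r^{\omega_j}$. Summing over the scales $2^{-k}\ell$ gives
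$$
\|\Delta^i_hU^J\|_{J,j+1}\le C\ell^{-1/p}r^{\delta_j}+C\sum_{k\ge0}(2^{-k}\ell)^{\delta_{j+1}/\omega_j}\le Cr^{\delta_{j+1}} .
$$
Taking $f=U^J$ and $\ell=1$ gives finiteness.

*Step 3: the direction $i=j\in J$.* By Steps 1 and 2, all other parts of (8) are known for this $j$. Write $\|\cdot\|=\|\cdot\|_{J,j}$ and
$$
\theta=\delta_j/\omega_j\in(0,1-\varepsilon],\qquad M(\ell)=\sup_{|h|\le\ell}\|\Delta_h^jU^J\|<\infty .
$$
Let $0<\eta<1$, let $r\le\eta^2$ be small, and put
$$
\ell=r^{\omega_j},\qquad\sigma=\eta^2/r,\qquad\tau=\eta/r .
$$
Fix $|h|\le\ell$ and write $\Delta=\Delta_h^j$. Let $T=\mathrm{Id}-S_\ell$ act on $y_j$. Let $S$ be the product of the operators $S_{\sigma^{-\omega_l}}$ acting on $y_l$, $l\in J_-$. Put $\mathcal T=TS\Delta$ and $w=\mathcal Tx^J$. We call a function *negligible* if its norm is at most
$$
C\big(\eta M(|h|)+|h|\ell^{-1}M(\ell)\big)+C_\eta\ell^\theta ,
$$
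where the constants do not depend on $r$ or $h$, and only $C_\eta$ depends on $\eta$.

First, $\mathcal T-\Delta=(S-\mathrm{Id})\Delta-S_\ell S\Delta$. By (8) for $i<j$,
$$
\|(S-\mathrm{Id})U^J\|\le C\sigma^{-\delta_j}=C_\eta\ell^\theta .
$$
Since $\int\varphi'=0$, we also have $\|S_\ell\Delta U^J\|\le C|h|\ell^{-1}M(\ell)$. Thus $(\mathcal T-\Delta)U^J$ is negligible.

Next, Lemma 2.2(a), (c) and (7) give
$$
\|T\Delta x^J\|\le Cr\|\Delta D_jx^J\|\le Cr\big(M(|h|)+\ell^\theta\big).
$$
By Lemma 2.2(a), the functions $\tau w$ and $D_lw$, $l\in J_-$, are therefore negligible. For $l\in J\setminus j$, the same argument and the induction hypothesis give $\|T\Delta x^{J\setminus l}\|_{J\setminus l,j}\le Cr\ell^\theta$.

For $l\ne j$, the operators $R_l$ and $R_l^*$ commute with $T\Delta$. Lemma 2.2(b), (c) and the induction hypothesis now yield the following bounds for $l\in J$.

| | $l<j$ | $l=j$ | $l>j$ |
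|---|---|---|---|
| Norm of $\mathcal TR_lx^{J\setminus l}$ | $C\sigma r\ell^\theta$ | $C\ell^{1-\varepsilon}$ | $C\ell^\theta$ |
| Norm of $\mathcal TR_l^*W_l^{J\setminus l}$ | $C\sigma\ell^\theta$ | $Cr^{-1}\ell^{1-\varepsilon}$ | $C\ell^\theta$ |

Let a prime denote the components with $l\notin J_-$. By the first row and (7), the functions $\mathcal Dw-\mathcal T(V^J)'$ and $\mathcal TV_l^J$, $l\in J_-$, are negligible.

The operator $S$ smooths the variables in $J_-$, so (7) can be restricted to slices on which these variables are fixed:
$$
\mathcal D^*\mathcal T(W^J)'=g,\qquad g=-\sum_{l\in J_-}D_l^*\mathcal TW_l^J-\sum_{l\in J}\mathcal TR_l^*W_l^{J\setminus l}.
$$
The first sum has norm at most $C\sigma M(|h|)$. Together with the second row, this shows that $\tau^{-1}g$ is negligible.

Finally, by (4),
$$
\|\Delta W^J-A\Delta V^J\|\le C|h| .
$$
Here $A$ is the average of $\nabla_v^2\mathcal L(y,\cdot)$ on the segment from $V$ to $V+\Delta V$ where $\chi_J\neq0$, and is the identity elsewhere. This bound uses the finiteness in (8) with slightly larger cutoffs. It follows that
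$$
\mathcal T(W^J)'=A'\mathcal Dw+f,
$$
where $A'$ is a principal block of $A$ and $f$ is negligible.

Lemma 3.2, applied on almost every slice, shows that $\mathcal Dw$ is negligible. Hence so are $\Delta V^J$, $\Delta W^J$ and $\Delta x^J$. Take the supremum over $|h|\le\rho\ell$, and fix $\eta$ small enough to absorb the term $C\eta M(\rho\ell)$. For all small $\ell$, we obtain
$$
M(\rho\ell)\le C\rho M(\ell)+C\ell^\theta,\qquad0<\rho\le1 .
$$
Since $\theta<1$, we can fix $\rho$ with $C\rho\le\rho^\theta/2$. Iteration gives $M(\ell)\le C\ell^\theta$, which completes the proof of (8).

*Step 4: conclusion.* Take $J=\{1,\dots,d\}$. If $\mu_*=0$, then $\delta_{d+1}=\varepsilon$, and (8) with $j=d+1$ is assertion (i).

If $\mu_*>0$, let $j\le d$ be the last index with $\delta_j>0$. Then $\theta=\delta_j/\omega_j<1/p$. Fix $y_1,\dots,y_{j-1}$ and regard $V^J$ as a function $f$ of $y_j$ with values in $L^p$ of the remaining variables. By (8) and (9),
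$$
\|f-S_\ell f\|_p\le C\ell^\theta,\qquad\|S_\ell f\|_\infty\le C\ell^{\theta-1/p}.
$$
So the $L^p$ norm of $f$ on an interval of length $2\ell$ is at most $C\ell^\theta$. With $\ell=r^{\omega_j}$, this gives
$$
\int_{B_r(y)}|V^J|^p\le Cr^{p\delta_j+\bar\omega_1-\bar\omega_j}\le C|B_r(y)|\,r^{-p\mu}.
$$
Assertion (ii) follows from Hölder's inequality. ∎

## 4. Singular minimizers

The next result shows that neither the range of orders in Theorem 3.1(i) nor the exponent $\mu_*$ in Theorem 3.1(ii) can be improved.

**Theorem 4.1.** *Suppose that $0<\mu<\mu_*$. Let the weights, the function $\kappa$ and an interior point $y^0$ of $P$ be arbitrary. There are $N$ and $C^\infty$ functions $F,\phi,E$ such that*
$$
L(y,v)=\lambda(t)^{-1}\big(F(v+\phi(y))+E(y)\cdot v\big)
$$
*satisfies (4), and the minimizer $x\in\mathcal X$ of (3) has the following properties.*

*(i) It vanishes near $\partial P$, and $x$ and $Dx$ are smooth on $P\setminus\{y^0\}$.*

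*(ii) For some $c>0$ and all small $r$, we have $|Dx|\ge cr^{-\mu}$ on $B_r(y^0)\setminus\{y^0\}$.*

*(iii) If $\mu>1$, then $x$ is unbounded.*

*In particular, the problem has no minimizer among $C^1$ trajectories.*

We need two lemmas. The first is a version of the convex extension step in [17].

**Lemma 4.2.** *Let $\Sigma_0\subset\Sigma$ be nonempty closed subsets of a Euclidean space, and suppose that $\Sigma$ is a smooth submanifold near each point of $\Sigma_0$. Let $Q$ be a quadratic form with $Q(v-v')\ge c|v-v'|^2$ for all $v,v'\in\Sigma$, where $c>0$. Then there is a smooth function $F$ with $c/4\le\nabla^2F\le C$ everywhere and $\nabla F=\nabla Q$ on $\Sigma_0$.*

*Proof.* Choose $C_0$ such that $Q(e+e')+C_0|e'|^2\ge\frac c2|e+e'|^2$ whenever $Q(e)\ge c|e|^2$. Put
$$
H=Q+C_0\operatorname{dist}(\cdot,\Sigma)^2-\tfrac c4|\cdot|^2 .
$$
Let $v\in\Sigma$ and let $w$ be arbitrary. Splitting $w-v$ at a point of $\Sigma$ nearest to $w$, we get
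$$
H(w)-H(v)-\nabla H(v)\cdot(w-v)\ge\tfrac c4|w-v|^2. \tag{10}
$$
In particular, the convex envelope $\check H$ is finite.

If $v\in\Sigma_0$, then $H$ is smooth and convex in a ball around $v$. The tangent plane at any point close to $v$ lies below $H$: inside the ball by convexity, and outside it by (10). Thus $\check H=H$ near $\Sigma_0$.

The squared distance is semiconcave, so $H(w+e)+H(w-e)-2H(w)\le C|e|^2$. Translating convex combinations shows that $\check H$ satisfies the same inequality. Therefore $F_0=\check H+\frac c4|\cdot|^2$ is $C^{1,1}$, with $c/2\le\nabla^2F_0\le C$. It is smooth on an open set $O\supset\Sigma_0$, and $\nabla F_0=\nabla Q$ on $\Sigma_0$.

Take a locally finite smooth partition of unity $(\psi_i)_{i\ge0}$ such that $\psi_0$ is supported in $O$ and equals $1$ near $\Sigma_0$, and the other $\psi_i$ have compact support. Put $F=\sum_i\psi_iF_i$, where $F_i$ is a mollification of $F_0$ for $i\ge1$. The difference $\nabla^2F-\sum_i\psi_i\nabla^2F_i$ involves only $F_i-F_0$ and its first derivatives. It is at most $c/4$ if the mollification radii are small enough. ∎

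From now on, $j$ is an index at which the maximum in (1) is attained, and $|\cdot|$ denotes the maximum norm on $\mathbb R^d$. We regard complex-valued functions as pairs of real ones. On functions with spectrum in the positive orthant,
$$
D_l=\zeta_l\Theta_l,\qquad D_l^*=\overline{\zeta_l}\,\Theta_l, \tag{11}
$$
where $\Theta_l$ is the multiplier $\xi_l^{\alpha_l}$.

Choose a nonzero function $\vartheta$ such that $\hat\vartheta\ge0$ is smooth and supported in a small ball around $\mathbf 1=(1,\dots,1)$. Then $\vartheta\ne0$ on $[-1,1]^d$. Put
$$
\Phi(X)=\vartheta(X)(1,X)\in\mathbb C^{d+1}.
$$
Division by the first component recovers $X$, and is a Lipschitz map near $\Phi([-1,1]^d)$. Hence, for some $c_0>0$,
$$
|\Phi(X)-\Phi(X')|\ge c_0\min(1,|X-X'|)\qquad(|X|\le1,\ X'\in\mathbb R^d). \tag{12}
$$

The second lemma links $\Phi$ to a dispersed copy of itself by a sum of Jacobians.

**Lemma 4.3.** *Let $j\in G\subset\{j,\dots,d\}$, with $|G|\ge2$, and let $\Lambda\ge1$. There are indices $l_i\in G\setminus j$ and $\mathbb C^{d+1}$-valued Schwartz functions $w_i$ and $\Psi$, finite in number and with spectrum in $\operatorname{supp}\hat\vartheta$, such that the following hold.*

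*(a) For $Z=(Z_{i,l})$, define*
$$
\mathcal Q(Z)=-4\sum_i\operatorname{Im}\big(\overline{Z_{i,j}}\cdot Z_{i,l_i}\big).
$$
*If $Z_{i,l}=\sum_ke_k\,\Theta_lw_i(X_k)$, with finitely many real coefficients $e_k$, then*
$$
\mathcal Q(Z)=\Big|\sum_ke_k\Phi(X_k)\Big|^2-\Big|\sum_ke_k\Psi(X_k)\Big|^2 .
$$

*(b) For every $\sigma>0$, there is $C_\sigma$ independent of $\Lambda$ such that*
$$
|\Psi(X)|+|\nabla\Psi(X)|\le C_\sigma\Lambda^{-|G|/2}\Big(1+\sum_{l\in G}|X_l|/\Lambda+\sum_{l\notin G}|X_l|\Big)^{-\sigma}.
$$

*Proof.* Let the sequence $(l_i)$ contain each element of $G\setminus j$ exactly $\lceil\Lambda\rceil$ times. Starting with $\Phi_0=\Phi$, define
$$
w_i=(\Theta_j+\mathrm i\Theta_{l_i})^{-1}\Phi_{i-1},\qquad\Phi_i=(\Theta_j-\mathrm i\Theta_{l_i})w_i ,
$$
and let $\Psi$ be the last $\Phi_i$. Since
$$
\mathcal Q(Z)=\sum_i\big(|Z_{i,j}+\mathrm iZ_{i,l_i}|^2-|Z_{i,j}-\mathrm iZ_{i,l_i}|^2\big),
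$$
the sum telescopes, and (a) follows.

We have $\hat\Psi=e^{-\mathrm i\lceil\Lambda\rceil f}\hat\Phi$, where
$$
f(\xi)=\sum_{l\in G\setminus j}2\arctan e^{t_l},\qquad t_l=\alpha_l\log\xi_l-\alpha_j\log\xi_j .
$$
At $t=0$, the function $2\arctan e^t$ has first derivative $1$ and second derivative $0$. So the Hessian of $f$ at $\mathbf 1$, in the variables $\xi_G$, is diagonal with entries $(|G|-1)\alpha_j$ and $-\alpha_l$, $l\in G\setminus j$. It is nondegenerate.

If the support of $\hat\vartheta$ is small enough, stationary phase [15, Chapter VIII] gives the factor $\Lambda^{-|G|/2}$, uniformly in $X_G$. For $|X_G|\ge C\Lambda$, integration by parts gives every negative power of $|X_G|$. Since $f$ does not depend on the remaining variables, integration by parts in them gives the remaining decay. The same argument applies to $\nabla\Psi$. ∎

*Proof of Theorem 4.1.* We may take $y^0=0$. We place rescaled copies of $\Phi$ on nested boxes, so that each one dominates the dispersed copy belonging to the next box.

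*Step 1: the scales.* Lay intervals of lengths $\omega_{j+1},\dots,\omega_d$ end to end on a circle of length $\omega_j$, as in the wrap-around rule of McNaughton [9]. None overlaps itself. They cover the circle, because $\mu_*>0$. Their endpoints cut it into arcs of lengths $c_1,\dots,c_q$. Let $G_k$ consist of $j$ and the indices of the intervals that cover the $k$th arc. Then $|G_k|\ge2$ and
$$
\sum_{k:\,l\in G_k}c_k=\omega_l\quad(l\ge j),\qquad\sum_{k=1}^qc_k\Big(\frac{|G_k|}2-1\Big)=\mu_* . \tag{13}
$$
Extend $c_k$ and $G_k$ periodically. Define $\eta>0$ by
$$
\mu(1+q\eta)=\mu_*-q\eta(\omega_1+1).
$$
For large $\Lambda$, put $K=\Lambda^\eta$, $\Lambda_k=\Lambda^{c_k}$ and $\tau=\Lambda K^q$. We assume that $K\ge8$ and $\tau^\mu\ge2$. Starting from $\ell_{0,l}=A_0=1$, define
$$
\ell_{k,l}=\ell_{k-1,l}\,K^{-\omega_l}\Lambda_k^{-\mathbf 1_{\{l\in G_k\}}},\qquad A_k=A_{k-1}\,\Lambda_k^{|G_k|/2-1}K^{-\omega_1-1}.
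$$
By (13),
$$
A_{k+q}=\tau^\mu A_k,\qquad\ell_{k+q,l}\ge\tau^{-\omega_l}\ell_{k,l},\ \text{ with equality for }l\ge j. \tag{14}
$$
Write $y/\ell_k=(y_l/\ell_{k,l})_l$ and $\mathcal C_k=\{y:|y/\ell_k|\le1\}$.

*Step 2: the trajectory.* Let $w^k=(w_i^k)_i$, $\Psi_k$ and $\mathcal Q_k$ be given by Lemma 4.3 for $(G_k,\Lambda_k)$, chosen periodically in $k$. For $k\ge1$, put
$$
u_k(y)=A_k\tau^{-k/q}w^k(y/\ell_k).
$$
Then
$$
D_lu_k(y)=\zeta_l\beta_{k,l}A_k(\Theta_lw^k)(y/\ell_k),\qquad\beta_{k,l}=\tau^{-k/q}\ell_{k,l}^{-\alpha_l}.
$$
By (14), the numbers $\beta_{k,l}$ are bounded, and they are $q$-periodic in $k$ for $l\ge j$.

Let $M$ be a large multiple of $q$. Let $u$ consist of the $M$ blocks
$$
u^{(e)}=\sum_{k\equiv e\ (\mathrm{mod}\ M)}u_k,\qquad e=1,\dots,M,
$$
and put $V=Du$ on $\mathbb R^d$. The series for $u$ and $V$ converge in $L^2$, since $A_k^2|\mathcal C_k|$ is multiplied by at most $\tau^{2\mu-\bar\omega_j}<1$ over each period. All sides of $\mathcal C_k$ shrink geometrically. So, outside any neighbourhood of $0$, the series converge in all Schwartz seminorms.

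Define the quadratic form
$$
Q(v)=\sum_{e=1}^M\mathcal Q_e\Big(\big(v_l^{(e)}/(\zeta_l\beta_{e,l})\big)_{l\ge j}\Big).
$$
Fix $y,y'\in\mathcal C_q\setminus\{0\}$, and write $[f]_k=A_k\big(f(y/\ell_k)-f(y'/\ell_k)\big)$. By Lemma 4.3(a) and a passage to the limit,
$$
Q(V(y)-V(y'))=\sum_{e=1}^M\bigg(\Big|\sum_{k\equiv e}[\Phi]_k\Big|^2-\Big|\sum_{k\equiv e}[\Psi_k]_k\Big|^2\bigg). \tag{15}
$$

*Step 3: positivity of (15).* Put
$$
\rho_k=A_k\min\big(1,|(y-y')/\ell_k|\big),\qquad t_k=\min\big(|y/\ell_k|,|y'/\ell_k|\big).
$$
For a constant $C_1$ independent of $\Lambda$,
$$
\rho_{k+q}\ge2\rho_k,\qquad\rho_{k+1}\le K^{C_1}\rho_k,\qquad t_{k+1}\ge Kt_k . \tag{16}
$$
Let $k_0\ge q$ be the last index with $t_k\le1$. Let $\rho=\rho_{k_1}$ be the largest $\rho_k$ with $k_0-q<k\le k_0$. Then $\sum_{k\le k_0}\rho_k\le2q\rho$. For $k>k_0$, we have $Kt_k\ge K^{k-k_0}$ and $\rho_k\le K^{C_1(k-k_0)}\rho$.

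Apply Lemma 4.3(b) with $\sigma=C_1+1$. Use the gradient bound if $|(y-y')/\ell_{k+1}|\le1$, and the bound on the values otherwise. This gives
$$
|[\Psi_{k+1}]_{k+1}|\le CA_{k+1}\Lambda_{k+1}^{-|G_{k+1}|/2}\,\frac{\min\big(1,|(y-y')/\ell_{k+1}|\big)}{(1+Kt_k)^{\sigma}}\le\frac{C\rho_k}{K(1+Kt_k)^{\sigma}},
$$
where we used $\ell_{k,l}/\ell_{k+1,l}\le\Lambda_{k+1}K^{\omega_1}$. Summing over $k$, we get $\sum_k|[\Psi_k]_k|\le C\rho/K$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that
$$
\sum_{k\ge1}|[\Psi_k]_k|\le c_0\rho/4 .
$$

Only finitely many Schwartz profiles now occur. Hence (16) gives
$$
|[\Phi]_k|+|Du_k(y)-Du_k(y')|\le C\rho_k(1+t_k)^{-\sigma}\le C'2^{-|k-k_1|/q}\rho, \tag{17}
$$
with constants independent of $M$, $y$ and $y'$. Since $t_{k_1}\le1$, inequality (12) gives $|[\Phi]_{k_1}|\ge c_0\rho$. By (17), we can fix $M$ so large that
$$
\Big|\sum_{k\equiv k_1}[\Phi]_k\Big|\ge c_0\rho/2 .
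$$
From (15) and (17), we conclude that
$$
Q(V(y)-V(y'))\ge\tfrac3{16}c_0^2\rho^2\ge c\,|V(y)-V(y')|^2 . \tag{18}
$$

The first inequality in (18) also gives $|V(y)-V(y')|\ge c\rho$. Thus $V$ is an injective immersion on $\mathcal C_q\setminus\{0\}$. Taking for $y'$ a vertex of $\mathcal C_q$, we obtain $|V|\ge cA_k$ on $\mathcal C_k\setminus\{0\}$ for large $k$. By (14), $B_{\tau^{-k}}(0)\subset\mathcal C_{kq}$ and $A_{kq}=\tau^{k\mu}$. Therefore
$$
|V|\ge cr^{-\mu}\quad\text{on }B_r(0)\setminus\{0\},\ \text{ for small }r. \tag{19}
$$

*Step 4: the Lagrangian.* By (19), the map $V$ is proper on $\mathcal C_q\setminus\{0\}$. So the sets
$$
\Sigma=V(\mathcal C_q\setminus\{0\}),\qquad\Sigma_0=V(\mathcal C_{q+1}\setminus\{0\})
$$
satisfy the hypotheses of Lemma 4.2. Let $F$ be the resulting function.

Let $\chi$ be a smooth cutoff supported in the interior of $P$ and equal to $1$ near $0$. Then $x=\chi u$ belongs to $\mathcal X$, as the limit of its partial sums. The difference $u-x$ is a Schwartz function. Hence $\phi=D(u-x)$ is smooth, and $Dx+\phi=V$ on $P$.

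Let $u^i$ run through the $\mathbb C^{d+1}$-valued components of $u$, with associated indices $l_i$. By (11), there are real constants $a_i$ such that
$$
\nabla Q(V)\cdot v=\sum_ia_i\operatorname{Im}\frac{\overline{D_j^*u^i}\cdot v^i_{l_i}-\overline{D_{l_i}^*u^i}\cdot v^i_j}{\zeta_j\zeta_{l_i}} .
$$
Define $W\cdot v$ by the same formula with $x$ in place of $u$. Then $W\in L^2$, and $W-\nabla Q(V)$ is smooth.

Let $\psi\in C_0^1(P)$. Since $j\ne l_i$, the products $\overline{D_j^*x^i}\cdot D_{l_i}\psi^i$ and $\overline{D_{l_i}^*x^i}\cdot D_j\psi^i$ are supported in $P$. By Plancherel's theorem, both integrals equal the same multiple of $\int m_jm_{l_i}\overline{\hat x^i}\cdot\hat\psi^i$. Hence $\int_PW\cdot D\psi=0$.

Finally, put $E=W-\nabla F(V)$. This function is smooth away from $0$, and near $0$ it equals $W-\nabla Q(V)$. So it is smooth on $P$. The Lagrangian in the statement satisfies (4), and $\nabla_v\mathcal L(y,Dx)=W$. By Proposition 2.3, $x$ is the minimizer.

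Property (i) holds by construction, and (ii) follows from (19). A $C^1$ trajectory has bounded Caputo derivatives, so there is no $C^1$ minimizer.

For (iii), note that the spectra of the $u_k$ are separated, since $K\ge8$. Each $u_k$ is therefore obtained from its block by convolution with a kernel of bounded $L^1$ norm. Thus
$$
c\,\tau^{k(\mu-1)/q}\le\|u_k\|_\infty\le C\|u\|_\infty .
$$
If $\mu>1$, then $u$ is unbounded, and so is $x$. ∎

**Remark 1.** Constant orders are a special case of variable ones. So an existence theorem in $C^1$ for the vector-valued version of the problem in [18] cannot rest on smoothness and (4) alone. We do not determine the least possible $N$ in Theorem 4.1. We also do not treat higher regularity, regularity up to the boundary, or nonconstant orders in Theorem 3.1.

## 5. Illustrative examples

Call a list of orders *regular* if $Dx$ is continuous in the interior for every $N$ and every problem (3)–(4). By Theorems 3.1 and 4.1, this happens exactly when $\mu_*=0$, whatever the weights.

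**Example 1.** If $n=1$, every pair of orders is regular. If $n\ge2$ and all orders equal $\alpha$, then $\mu_*=(n-1)/(2\alpha)>0$. In this case, singular minimizers exist for every $\alpha\in(0,1)$, and unbounded ones exist when $n>1+2\alpha$.

**Example 2.** Let $n=2$, with order $\alpha$ in time and order $\beta$ in both space variables. The numbers $1/\alpha,1/\beta,1/\beta$ fail to form a nondegenerate triangle exactly when
$$
\alpha\le\beta/2 .
$$
Thus $(1/4,1/2,1/2)$ is regular, while $(1/3,1/2,1/2)$ is not and has $\mu_*=1/2$. Lowering one order can restore regularity, although it weakens the energy.

**Example 3.** The orders $1/2,1/4,\dots,2^{-d}$ are regular for every $d$, since each reciprocal exceeds the sum of the smaller ones. One very small order is not enough. For $(1/10,1/2,1/2,1/2)$, the reciprocals $10,2,2,2$ form no quadrilateral, but the last three form a triangle, and $\mu_*=1$.
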